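\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{enumerate}
\usepackage{natbib}
\usepackage[margin=2cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathcal{R}}

\begin{document}

\title{A short proof of the minimax random design theorem\\ for weighted least squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note concerns the choice of a sampling density for a regression model that may be misspecified and is fitted by weighted least squares. \citet{Azriel} found the density that minimizes the worst-case asymptotic risk, and showed that its form changes at a critical noise level. His proof solves a constrained variational problem and then differentiates the risk along the resulting family of designs. Here the whole theorem is obtained from two inequalities: a supremum is at least an average, and the Cauchy--Schwarz inequality. The weight in the average is explicit, and the same computation covers both sides of the critical level. The argument also shows that the minimax design is unique, applies to general covariates, and gives the minimax design when the noise variance depends on the predictor.
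\end{abstract}

\noindent {\bf Key words:} Cauchy--Schwarz inequality, Experimental design, Least favorable distribution, Robust regression.

\section{Introduction}

An experimenter who fits a polynomial to a regression function $m(x)=E(Y|X=x)$ can seldom be sure that $m$ is a polynomial. Designs that protect against this kind of error have been studied since \citet{Box}. One approach is to draw the design points at random from a density $\pi$, and to weight the observations by $1/\pi$, so that the target of the fit does not depend on the design. The worst-case asymptotic risk then combines $\int h/\pi$, which is due to the noise, with $\sup h/\pi$, which is due to the misspecification. The function $h$ is known and is determined by the fitted model.

Taken alone, the integral calls for $\pi\propto h^{1/2}$ \citep{Wiens2000} and the supremum calls for $\pi\propto h$. \citet{Nie} showed that the best compromise follows the first rule where $h$ is below some threshold and the second rule elsewhere. The main theorem of \citet{Azriel} determines the threshold, and shows that only the second rule is used when the noise variance is below a critical value.

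The purpose of this note is to give a simpler proof of that theorem. The idea is to bound the supremum from below by an average, with a weight proportional to the excess of $h$ over the threshold. The two terms of the risk then merge into one integral, which the Cauchy--Schwarz inequality minimizes, and at the minimizer the average equals the supremum. The theorem is stated in Section \ref{sec:main}, where the argument is also compared with earlier work. Its proof, which relies on no other result of this note or of the papers above, opens Section \ref{sec:proofs}.

\section{Problem formulation}\label{sec:form}

The setting and notation follow \citet{Azriel}, whose results are cited by their numbers in the arXiv version. Let $\vec{x}=(1,x,\ldots,x^K)$ and
\[
Q=\frac12\int_{-1}^1\vec{x}^T\vec{x}\,dx,\qquad h(x)=\vec{x}\,Q^{-1}\vec{x}^T .
\]
The function $h$ is continuous and positive. Let $\Pi$ be the set of probability densities on $[-1,1]$. For a noise variance $\sigma^2\ge0$, the criterion to be minimized over $\pi\in\Pi$ is
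\begin{equation}\label{eq:R}
\R_\pi=\frac{\sigma^2}{2}\int_{-1}^1\frac{h(x)}{\pi(x)}\,dx+\sup_{x\in[-1,1]}\frac{h(x)}{\pi(x)},
\end{equation}
where a positive number divided by zero is infinite. The theorems below and their proofs are valid whether $\sup$ is read as the supremum or as the essential supremum.

The criterion arises as follows. Let $\ell$ be the projection of $m$ in $L^2[-1,1]$ on the polynomials of degree at most $K$. Suppose that $\ell$ is estimated by weighted least squares from $n$ observations whose predictors are drawn from $\pi$. Under regularity conditions, the mean squared error, averaged over $[-1,1]$, has the leading term $L(\pi,m)/n$, where
\begin{equation}\label{eq:L}
L(\pi,m)=\frac14\int_{-1}^1\frac{h(x)}{\pi(x)}\left[\sigma^2+\{m(x)-\ell(x)\}^2\right]dx .
\end{equation}
This expansion is Theorem 1 of \citet{Azriel}; it serves here only as motivation. Let $\mathcal M$ consist of all $m$ with $\int_{-1}^1(m-\ell)^2dx\le2$. The next statement is Proposition 1 of \citet{Azriel}, who derives it from Lemma 1 of \citet{Nie}. A direct proof is included for completeness.

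\begin{proposition}\label{prop}
With the essential supremum in \eqref{eq:R}, $\sup_{m\in\mathcal M}L(\pi,m)=\R_\pi/2$ for every positive $\pi\in\Pi$.
\end{proposition}

\section{Main result}\label{sec:main}

Write $u_+=\max(u,0)$, and let $h_{min}$ and $h_{max}$ be the extreme values of $h$ on $[-1,1]$. For $t>0$ define
\begin{equation}\label{eq:f}
f(t)=\frac1t\int_{\{h>t\}}\{t-h(x)\}\,dx=-\int_{-1}^1\left\{\frac{h(x)}{t}-1\right\}_+dx .
\end{equation}
The critical variance is $\sigma^2_{min}=-2/f(h_{min})$, which is taken to be $+\infty$ if $f(h_{min})=0$.

\begin{theorem}[\citealp{Azriel}, Theorem 2]\label{thm:main}
The minimum of $\R_\pi$ over $\Pi$ is attained by the following density $\pi^*$.
\begin{enumerate}[(i)]
\item For $\sigma^2\le\sigma^2_{min}$, $\pi^*(x)=h(x)/\int_{-1}^1h(u)\,du$.
\item For $\sigma^2>\sigma^2_{min}$, the equation $f(h_0^*)=-2/\sigma^2$ has exactly one root $h_0^*\in(h_{min},h_{max})$, and
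\[
\pi^*(x)=\begin{cases}c\{h_0^*h(x)\}^{1/2}&\text{if }h(x)\le h_0^*,\\ c\,h(x)&\text{if }h(x)>h_0^*,\end{cases}
\]
with $c$ chosen so that $\pi^*$ integrates to one.
\end{enumerate}
\end{theorem}

The proof in \citet{Azriel} has two stages. In the first, a bound on $h/\pi$ is fixed, and the Lagrange multiplier rule of the calculus of variations is used to describe the minimizers of $\int h/\pi$ under this bound. This reduces the problem to a family of designs indexed by a threshold. As Azriel points out, the reduction also follows from Theorem 1 of \citet{Nie}. In the second stage, the risk is written as a product of two functions of the threshold, each involving integrals over sets that move with it. The product is differentiated, and the sign of the derivative is examined in each of the cases (i) and (ii).

Neither stage is needed below. The function $f$, which Azriel considers on $[h_{min},h_{max}]$, is used on all of $(0,h_{max}]$. The equation $f(t)=-2/\sigma^2$ then has a root for every $\sigma^2>0$, and case (i) is the case where the root is at most $h_{min}$. The key observation is that this equation is a normalization: it says that
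\begin{equation}\label{eq:w}
w(x)=\frac{\sigma^2}{2}\left\{\frac{h(x)}{t}-1\right\}_+
\end{equation}
is a probability density. Averaging $h/\pi$ against $w$ leads to a lower bound on $\R_\pi$ that $\pi^*$ attains. No derivative is taken, no minimax theorem is invoked, and a minimizer does not have to be known to exist.

Both tools are classical. Certifying a minimax rule by a least favorable distribution goes back to \citet{Wald}; see also Section 5.1 of \citet{Lehmann}. The fact that $\int g^2/\pi$ is smallest when $\pi\propto|g|$ underlies optimal allocation \citep{Neyman} and importance sampling \citep{Kahn}. For weighted regression it appears in \citet{Wiens2000}, \citet{Kanamori} and \citet{Sugiyama}, and \citet{Dang} combine it with a saddle-point argument in a robust allocation problem. The contribution of this note is the explicit weight \eqref{eq:w}, with which these two tools suffice to prove Theorem \ref{thm:main}.

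\section{Unknown variance and heteroscedasticity}\label{sec:var}

Suppose now that the conditional variance of $Y$ given $X=x$ is only known to be at most $\sigma^2(x)$, a bounded measurable function. Since \eqref{eq:L} increases with the variance at each $x$, the worst case is the bound itself, and the criterion becomes
\begin{equation}\label{eq:Rhet}
\R_\pi=\frac12\int\frac{\sigma^2(x)h(x)}{\pi(x)}\,dx+\sup_x\frac{h(x)}{\pi(x)} .
\end{equation}
Section 4 of \citet{Azriel} formulates this criterion and leaves its minimization for future work. The same two inequalities solve it.

\begin{theorem}\label{thm:het}
There is exactly one $s>0$ such that
\begin{equation}\label{eq:s}
s=\int\{h(x)-s\sigma^2(x)/2\}_+\,dx .
\end{equation}
Let $g(x)=[h(x)\max\{h(x),s\sigma^2(x)/2\}]^{1/2}$, $G=\int g(x)\,dx$ and $\pi^*=g/G$. Then the criterion \eqref{eq:Rhet} satisfies $\R_{\pi^*}=G^2/s$, and for all $\pi\in\Pi$,
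\begin{equation}\label{eq:gap}
\R_\pi\ge\R_{\pi^*}\left[1+\int\frac{\{\pi(x)-\pi^*(x)\}^2}{\pi(x)}\,dx\right].
\end{equation}
In particular, $\pi^*$ is the only minimizer, up to null sets.
\end{theorem}

The design is thus proportional to $h(x)$ where $h(x)>s\sigma^2(x)/2$, and to $\sigma(x)h^{1/2}(x)$ elsewhere. Taking a constant variance shows that the minimizer in Theorem \ref{thm:main} is unique as well.

\section{A numerical illustration}

For $K=1$ one has $h(x)=1+3x^2$ and $\sigma^2_{min}=1$. If $0<\sigma^2\le1$, the root of $f(t)=-2/\sigma^2$ is $t=2\sigma^2/(1+\sigma^2)\le h_{min}$, and the weight $w$ is spread over the whole interval. If $\sigma^2>1$, write the root as $t=1+3b^2$ with $0<b<1$. The weight is then proportional to $(x^2-b^2)_+$, and it integrates to one when
\[
\sigma^2=\frac{1+3b^2}{(1-b)^2(1+2b)} .
\]
The square-root rule is used on $[-b,b]$, which is where the weight vanishes. For $\sigma^2=2$ this gives $b\approx0.364$, as in Table 1 of \citet{Azriel}. For $\sigma^2=3$ it gives $b\approx0.466$; the entry $0.550$ in that table corresponds instead to $\sigma^2\approx4.5$.

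\section{General covariates}\label{sec:gen}

Section 6 of \citet{Azriel} allows a compact design space $S\subset\mathbb R^p$, a vector $\vec{x}$ of continuous covariates, and a continuous positive density $\lambda$ that weights the estimation error. The criterion keeps its form, with $h(x)=4\lambda^2(x)\,\vec{x}\,Q^{-1}\vec{x}^T$ and $Q=\int_S\vec{x}^T\vec{x}\,\lambda(x)\,dx$.

This case needs no further argument. Theorem \ref{thm:het} is proved below for any finite measure in place of $dx$, and any bounded measurable $h\ge0$ and $\sigma^2\ge0$ with $\int h>0$, under the convention $0/0=0$. For a constant $\sigma^2>0$, the substitution $t=s\sigma^2/2$ turns \eqref{eq:s} into $f(t)=-2/\sigma^2$ and gives $g=\max\{h,(th)^{1/2}\}$. As $f$ is strictly increasing wherever it is negative, $t\le h_{min}$ exactly when $\sigma^2\le\sigma^2_{min}$, where $\sigma^2_{min}=0$ if $h_{min}=0$. Both cases of Theorem \ref{thm:main} therefore hold on $S$. With counting measure, the same formulas minimize the criterion on a finite set.

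\section{Proofs}\label{sec:proofs}

All integrals are over the design space, and the argument $x$ is suppressed.

\subsection*{Proof of Theorem \ref{thm:main}}

Only designs with $\R_\pi<\infty$ need to be considered. If $\sigma^2=0$, integrating $h\le\R_\pi\,\pi$ gives $\R_\pi\ge\int h$, with equality for $\pi\propto h$. Assume then that $\sigma^2>0$.

By the last expression in \eqref{eq:f}, $f$ is continuous on $(0,h_{max}]$ and increases strictly from $-\infty$ to $0$. Hence exactly one $t\in(0,h_{max})$ satisfies $f(t)=-2/\sigma^2$, that is,
\begin{equation}\label{eq:t}
\int(h-t)_+=\frac{2t}{\sigma^2},
\end{equation}
and $t\le h_{min}$ if and only if $\sigma^2\le\sigma^2_{min}$. Put $g=\max\{h,(th)^{1/2}\}$. In case (i) $g=h$, and in case (ii) $t=h_0^*$, so in both cases $\pi^*=g/\int g$.

By \eqref{eq:t} and the identity $\{t+(h-t)_+\}h=g^2$,
\begin{equation}\label{eq:chain}
\frac{2t}{\sigma^2}\,\R_\pi
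=t\int\frac h\pi+\left(\sup\frac h\pi\right)\int(h-t)_+
\ \ge\ \int\{t+(h-t)_+\}\frac h\pi
=\int\frac{g^2}{\pi}
\ \ge\ \left(\int g\right)^2 ,
\end{equation}
where the last step is the Cauchy--Schwarz inequality together with $\int\pi=1$.

For $\pi=\pi^*$ both inequalities are equalities. For the second, this is because $\pi^*\propto g$. For the first, note that $h/g\le1$ everywhere and $h/g=1$ where $h>t$, so $h/\pi^*$ equals its supremum wherever $(h-t)_+\ne0$. The right-hand side of \eqref{eq:chain} does not depend on $\pi$, and therefore $\R_{\pi^*}\le\R_\pi$. \qed

\subsection*{Proof of Theorem \ref{thm:het}}

The assumptions are those of Section \ref{sec:gen}. Let $a$ denote the function $\sigma^2/2$. The map $s\mapsto s-\int(h-sa)_+$ is continuous and strictly increasing on $[0,\infty)$. It is negative at $0$ and nonnegative at $\int h$, so \eqref{eq:s} has exactly one positive root.

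Suppose that $\R_\pi<\infty$, since otherwise \eqref{eq:gap} is trivial. Then $h$, and hence $\pi^*$, vanishes almost everywhere on $\{\pi=0\}$. By \eqref{eq:s} and the identity $\{sa+(h-sa)_+\}h=g^2$,
\[
s\R_\pi=\int sa\,\frac h\pi+\left(\sup\frac h\pi\right)\int(h-sa)_+
\ \ge\ \int\frac{g^2}{\pi}
=G^2\left\{1+\int\frac{(\pi-\pi^*)^2}{\pi}\right\}.
\]
The last equality follows by expanding the square and using $\int\pi=\int\pi^*=1$. Now $h/\pi^*\le G$ everywhere, with equality on $\{h>sa\}$, a set of positive measure. The inequality above is therefore an equality for $\pi=\pi^*$. This gives $s\R_{\pi^*}=G^2$, and \eqref{eq:gap} follows. \qed

\subsection*{Proof of Proposition \ref{prop}}

Let $M$ be the essential supremum of $h/\pi$. By \eqref{eq:L}, it suffices to show that the supremum of $\int(m-\ell)^2h/\pi$ over $\mathcal M$ is $2M$. It is at most $2M$ by the definition of $\mathcal M$. For $y<M$, split $\{h/\pi>y\}$ into $K+2$ disjoint sets of positive measure. Orthogonality to $1,x,\ldots,x^K$ imposes only $K+1$ linear conditions, so it holds for some nonzero linear combination $m$ of the indicators of these sets. Scale $m$ so that $\int m^2=2$. Then $\ell=0$, $m\in\mathcal M$ and $\int m^2h/\pi\ge2y$. Letting $y$ increase to $M$ completes the proof. \qed

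\end{document}
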